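# The Value of Environment Labels in Meta-Learning for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many training tasks are needed to learn a policy with nearly optimal transfer regret when linear bandit tasks in $\mathbb R^d$ come from a mixture of $m\ge2$ unknown environments. Moradipari et al. [1] assume that each training task is labeled with its environment. We determine what these labels are worth, for Gaussian reward noise and a fixed action set of size polynomial in $d$. For Gaussian environments with unknown covariances, the worst-case number of tasks is $\Theta(d^2\log d)$ with labels and $\Theta(d^{2m}\log d)$ without them. For environments with i.i.d. sub-Gaussian entries around unknown means, it is $\Theta(d\log d)$ and $\Theta(d^2\log d)$, respectively. Here $m$, the horizon $T$, the noise level and the accuracy are fixed as $d$ grows. The upper bounds hold for $T\ge 4m-2$ and need no separation between environments. The matching lower bounds hold for large $T$, noise level $T^{-1/4}$ and a small constant accuracy. When $m$ grows with $d$, labels can reduce the number of tasks from $\exp(d^{\Omega(1)})$ to a polynomial. Our results concern the number of tasks, not running time.

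## I. Introduction

A recommendation system usually has only a short interaction with each user, but it meets very many users. The stochastic linear bandit (LB) models one such interaction: the learner plays $T$ actions and receives noisy linear measurements of an unknown preference vector $\theta$. Meta-learning uses past interactions to learn the distribution $\rho$ of $\theta$, so that the next user requires less exploration [2].

A population often contains several types of users. Moradipari et al. [1] therefore take $\rho$ to be a mixture of environments. Their algorithm, MEML-OFUL, classifies a new task and then regularizes toward the mean of its environment. Its analysis assumes that the training tasks carry environment labels, that the means are well separated, and that $\theta$ deviates from its mean by a vector with i.i.d. entries. Labels are a demanding requirement, since user types are seldom recorded. They are also unavailable on the new task, so they can help only by making $\rho$ easier to learn.

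In this work we ask how much easier. Our benchmark is the best policy that knows $\rho$. Table I gives the answer, in the regime stated in Corollary V.3.

| Environments | With labels | Without labels |
|---|---|---|
| I.i.d. sub-Gaussian entries | $\Theta(d\log d)$ | $\Theta(d^2\log d)$ |
| Gaussian, unknown covariances | $\Theta(d^2\log d)$ | $\Theta(d^{2m}\log d)$ |

*Table I. Number of training tasks, in the worst case over action sets of size at most $d^{2m+1}$.*

The bottom-right entry is our main result. Although the model has only $O(md^2)$ parameters, each additional unlabeled environment costs a factor $d^2$, whatever the computing power of the learner. The first row shows that, under i.i.d. entries, dropping labels costs only one factor $d$, even without separation. We also give instances in which polynomially many labeled tasks yield transfer regret $O(m^2\log^2d)$, while $(d/(Cm^2T))^{\Omega(m)}$ unlabeled tasks leave it at $\Omega(\sqrt T)$.

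Earlier work falls into three groups.

**Meta-learning in bandits.** Cella et al. [2] learn a bias for a single environment, and [3]–[5] learn a single Gaussian prior. Our protocol, in which the learner explores freely during training and is evaluated on a fresh task, follows Simchowitz et al. [4]. Hong et al. [6] analyze Thompson sampling with a Gaussian mixture prior that is given to the learner. To our knowledge, the number of bandit tasks needed to learn to act under such a prior was not known.

**Latent bandits and mixed regression.** When each environment is a single parameter, Kwon et al. [7] learn a nearly optimal policy without labels from $\mathrm{poly}(K)+\mathrm{poly}(m,T)^{\min(m,T)}$ tasks with $K$ arms. They recover the span of the parameters from second moments, as is also done in [8], [9] and, for spherical mixtures, in [10]. We use that idea for the first row of Table I. The second row shows that an exponent of $d$ independent of $m$ is impossible once the environments have an unknown covariance.

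**Gaussian mixtures.** From complete observations of $\theta$, a Gaussian mixture can be learned in total variation with $\tilde O(md^2)$ unlabeled samples [11]. The cost $d^{2m}$ is therefore due to bandit feedback. Our hard priors are the "parallel pancakes" of Diakonikolas, Kane and Stewart [12] and their two-class version in [13]. Those papers prove lower bounds for statistical query algorithms, whereas ours hold for all algorithms. Similar costs of finding a hidden direction occur in bandits with polynomial rewards [14]. Our upper bound uses the zero-counting method of [15], [16] and the algebraic method of Belkin and Sinha [17]. The standard identifiability bound [16] uses $4m-2$ moments, and estimating them all would take order $d^{4m-2}$ tasks. We reach the exponent $2m$ by adaptively finding a few actions that stand in for the labels.

## II. Problem Formulation

### A. The Linear Stochastic Bandit Problem

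The learner knows a fixed action set $\mathcal D\subset\mathbb R^d$ with at most $K$ elements. In round $t\in[T]$ of a task with parameter $\theta$, it chooses $x_t\in\mathcal D$ and observes
$$y_t=x_t^\top\theta+\xi_t .$$
The noises are i.i.d. $\mathcal N(0,R^2)$, with $R\in(0,1]$ known. A policy $\pi$ is any rule, possibly randomized, for choosing actions from the history of the task. For $\theta\sim\rho$, its value and transfer regret are
$$V(\pi,\rho)=\mathbb E\sum_{t=1}^Ty_t,\qquad \mathcal R(\pi,\rho)=T\,\mathbb E\max_{x\in\mathcal D}x^\top\theta-V(\pi,\rho).$$
Let $\mathcal R^\star(\rho)=\min_\pi\mathcal R(\pi,\rho)$. The minimum is attained by backward induction.

### B. Multi-Environment Meta-Learning

The task distribution is $\rho=\sum_{\nu=1}^mp_\nu\rho_\nu$. The number $m\ge2$ is known, and the weights and environments are unknown. Weights may vanish and environments may coincide.

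A meta-learner plays $N$ independent training tasks of length $T$, choosing each action from all earlier observations. In the *labeled* protocol it is told $\nu$ after each training task. In the *unlabeled* protocol it is not. It then outputs a policy $\hat\pi$ for task $N+1$.

The meta-learner is *$(\varepsilon,\delta)$-successful* on a class of priors if, for every $\rho$ in the class,
$$\mathcal R(\hat\pi,\rho)\le\mathcal R^\star(\rho)+\varepsilon$$
with probability at least $1-\delta$.

### C. Model Assumptions

We consider two classes, each defined by one assumption.

**Assumption 1 (i.i.d. entries).** All actions satisfy $\|x\|_2\le1$. In environment $\nu$, $\theta=\mu_\nu+z$, where $|x^\top\mu_\nu|\le1$ for all $x\in\mathcal D$. The entries of $z$ are i.i.d. from an unknown law $Q_\nu$ with $\mathbb Ee^{\lambda z_1}\le e^{\lambda^2/2}$ for all real $\lambda$.

Up to normalization, this is the environment model of [1], without its separation and bounded-support conditions.

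**Assumption 2 (Gaussian environments).** Each $\rho_\nu=\mathcal N(\mu_\nu,\Sigma_\nu)$, where $\Sigma_\nu$ may be singular, and $|x^\top\mu_\nu|\le1$ and $x^\top\Sigma_\nu x\le1$ for all $x\in\mathcal D$.

## III. Background

We collect the published results that the proofs use.

### A. Design and Estimation

**Proposition III.1** (Kiefer–Wolfowitz [18]). There is a distribution on $\mathcal D$ whose second-moment matrix $\Lambda$ has range $\mathrm{span}(\mathcal D)$ and satisfies $x^\top\Lambda^{+}x\le d$ for all $x\in\mathcal D$.

**Proposition III.2** (Median of means [19]). A mean can be estimated within $\eta$, with probability $1-\delta$, from $O((1+\sigma^2/\eta^2)\log(2/\delta))$ i.i.d. samples of variance at most $\sigma^2$.

### B. Identifiability

**Proposition III.3** ([15]). A nontrivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2(n-1)$ zeros.

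**Proposition III.4** (Łojasiewicz inequality [20, Cor. 2.6.7]). Let $F,H$ be continuous semialgebraic functions on a compact semialgebraic set. If $F=0$ implies $H=0$, then $|H|^q\le c|F|$ for some positive integer $q$ and constant $c$.

### C. Quadrature and Nearly Orthogonal Vectors

Let $\mathrm{He}_n$ be the monic Hermite polynomials. Throughout, $\zeta$ is an independent $\mathcal N(0,1)$ variable. We have $\mathbb E\,\mathrm{He}_n(\zeta)^2=n!$ and, for $\beta\in[0,1]$,
$$\mathbb E\,\mathrm{He}_n(s+\zeta)=s^n,\qquad \mathbb E\,\mathrm{He}_n(\sqrt\beta s+\sqrt{1-\beta}\,\zeta)=\beta^{n/2}\mathrm{He}_n(s).\tag{1}$$

**Proposition III.5** (Gauss–Hermite quadrature [21]). There is a symmetric law $H_n$ on the $n$ roots of $\mathrm{He}_n$ whose first $2n-1$ moments are those of $\mathcal N(0,1)$. By the quadrature error formula, all its even moments are at most those of $\mathcal N(0,1)$. The roots are simple and have absolute value at most $2\sqrt{n-1}$.

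**Proposition III.6** (Weil [22]). If $p$ is prime and $f\in\mathbb F_p[X]$ has degree $r$ with $1\le r<p$, then $|\sum_{x\in\mathbb F_p}e^{2\pi if(x)/p}|\le(r-1)\sqrt p$.

## IV. Meta-Learning Algorithm without Labels (MEML-TAG)

We describe the algorithm for unlabeled Gaussian environments. The simpler algorithms for the other three cases appear with their proofs.

Write $g_\nu=(\mu_\nu,\Sigma_\nu)$. For a set $W$ of actions, define the seminorm
$$\|(\mu,\Sigma)\|_W=\max_{x,x'\in W}\max\{|x^\top\mu|,\,|x^\top\Sigma x'|\}.$$
For two mixtures, let
$$\Delta_W(\rho,\rho')=\min_{(q_{ij})}\sum_{i,j}q_{ij}\|g_i-g'_j\|_W,$$
where $(q_{ij})$ ranges over couplings of their weights. This is a Wasserstein distance. It satisfies the triangle inequality and is nondecreasing in $W$.

For tuples of actions $A=(w_1,\dots,w_h)$ and $U=(u_1,\dots,u_j)$ and a multi-index $a$, define
$$M_\rho(A,a,U)=\mathbb E_\rho\Big[\prod_{i=1}^h(w_i^\top\theta)^{a_i}\prod_{i=1}^j u_i^\top\theta\Big].$$
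We call the actions in $A$ *tags*. For fixed tags, estimating these moments for all $U\in\mathcal D^j$ costs a factor $d^j$. The degree in the tags costs no power of $d$.

If the tags distinguish the environments, high-degree moments in the tags isolate one environment at a time. It then remains to tell a single Gaussian from a mixture of $m$ Gaussians, for which degree $2m$ suffices. Good tags are not known in advance, so the algorithm obtains them from disagreements between mixtures that fit the data.

The constants $k_0,q,C_0$ below depend only on $m$ and come from Lemma B.3. Set
$$\varepsilon'=\frac{\varepsilon R^2}{18T^4},\qquad \eta=\frac{(\varepsilon'/2)^q}{C_0}.\tag{2}$$

**Algorithm 1: MEML-TAG**

Let $W$ consist of one arbitrary action. Repeat the following phase at most $\lfloor m^2/\eta\rfloor+1$ times.

1. For each $A\in W^{2m-2}$ not yet measured, use fresh tasks to estimate $M_\rho(A,a,U)$ within $\eta$, for all $|a|\le k_0$ and all $U\in\mathcal D^j$ with $0\le j\le2m$. Use Lemma A.1 with failure probability $\delta/K^{2m-2}$.
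2. Let $\mathcal C$ be the set of mixtures satisfying Assumption 2 that match all estimates so far within $\eta$.
3. If $\Delta_{\mathcal D}(\rho',\rho'')\le\varepsilon'$ for all $\rho',\rho''\in\mathcal C$, return an optimal policy for any member of $\mathcal C$.
4. Otherwise choose a violating pair. For every $(i,j)\in[m]^2$, add to $W$ the one or two actions that attain $\|g'_i-g''_j\|_{\mathcal D}$.

If $\mathcal C$ is ever empty, or the phases run out, return an arbitrary policy.

## V. Bounds on the Number of Tasks

**Theorem V.1 (Upper bounds).** Let $\varepsilon,\delta\in(0,1)$ and $L=\log(mK/\delta)$. For every action set, there are $(\varepsilon,\delta)$-successful meta-learners using the following numbers of tasks.

(a) Under Assumption 2, without labels and for $T\ge4m-2$, MEML-TAG uses
$$N\le C_m\Big(\frac{T}{R\varepsilon}\Big)^{q_m}d^{2m}L,$$
where $C_m,q_m$ depend only on $m$.

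(b) Under Assumption 2, with labels and for $T\ge2$,
$$N\le Cm^2T^8R^{-4}\varepsilon^{-2}d^2L,$$
where $C$ is universal.

(c) Under Assumption 1 and for $T\ge2$, $N\le C'dL$ with labels and $N\le C'd^2L$ without labels. Here $C'$ depends only on $m,T,R,\varepsilon$.

**Theorem V.2 (Lower bounds).** For every $m\ge2$ there are $\varepsilon_m>0$ and $T_m$ with the following property. Fix $T\ge T_m$ and $R=T^{-1/4}$. Consider any of the four cases in Table I, and let $k$ be its exponent of $d$. For all large $d$, there is an action set with at most $d^{2m+1}$ elements on which every $(\varepsilon_m,1/2)$-successful meta-learner needs
$$N\ge c\,d^k\log d,$$
where $c>0$ depends only on $m,T$. The bound with $k=2m$ holds even if all environments share one covariance matrix.

The two theorems together give the following.

**Corollary V.3.** Fix $m\ge2$, $T\ge\max\{T_m,4m-2\}$, $R=T^{-1/4}$, $0<\varepsilon\le\varepsilon_m$ and $\delta=1/2$. As $d\to\infty$, the least sufficient number of tasks, in the worst case over action sets of size at most $d^{2m+1}$, is given by Table I.

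Theorem V.2 concerns a constant excess regret. The next result has a smaller exponent but a much larger gap in regret, and it allows $m$ and $T$ to grow.

**Theorem V.4 (Regret gap).** Let $m\ge3$, $\ell=\lfloor(m-1)/2\rfloor$, $T\ge2$, $R=1$ and $d\ge800m^2T$. There are an action set of size at most $d^m$ and a family of priors satisfying Assumption 2 such that:

(a) every member has $\mathcal R^\star(\rho)\le Cm^2\log^2d$, with $C$ universal;

(b) every unlabeled meta-learner with
$$N+1\le\Big(\frac d{800m^2T}\Big)^{2\ell}$$
has $\mathbb E\,\mathcal R(\hat\pi,\rho)\ge\sqrt T/16$ on some member.

The proofs are in the appendices.

## VI. Discussion

### A. When are labels worth collecting?

Under i.i.d. entries, the covariance of each environment is known up to a scalar. Second moments then reveal the span of the means, and labels save one factor $d$.

An unknown covariance can compensate for the spread of the means, so that the mixture looks Gaussian up to order $2m-1$. Labels remove this cancellation.

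For example, take $T=\lfloor\sqrt d\rfloor$ and $m=\lfloor d^{1/10}\rfloor$ in Theorem V.4. By Theorem V.1(b), polynomially many labeled tasks give transfer regret $O(d^{1/5}\log^2d)$ with high probability. Without labels, the worst-case expected transfer regret remains $\Omega(d^{1/4})$ after $\exp(d^{1/10})$ tasks. In that family, always playing one fixed action already has regret $O(d^{1/4})$. The unlabeled data therefore improve the worst case by at most a constant factor.

### B. Limitations

We assume Gaussian reward noise of known variance and a fixed action set, whereas [1] allows sub-Gaussian noise and changing action sets. We do not charge for regret during training, and we make no claim of computational efficiency.

The constants $C_m,q_m,C'$ are not explicit. The lower bounds use specially designed action sets and priors of unbounded support. Our bounds are tight in $d$; the optimal dependence on $T$, $R$ and $\varepsilon$ remains open.

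## Appendix A. Estimation and Sensitivity

**Lemma A.1.** Suppose either assumption holds. Fix $A\in\mathcal D^h$ and integers $k,k_0$ with $h+k\le T$, and let $\eta\le1$. With probability $1-\delta$,
$$C(h,k,k_0)\,d^k\eta^{-2}\log(mK/\delta)$$
tasks suffice to estimate within $\eta$ all $M_\rho(A,a,U)$ with $|a|\le k_0$ and $U\in\mathcal D^j$, $j\le k$. With labels, the same holds for all $p_\nu M_{\rho_\nu}(A,a,U)$.

*Proof.* In each task, play $w_1,\dots,w_h$ and then independent actions $X_1,\dots,X_k$ from the design in Proposition III.1. Let
$$Z=\prod_{i=1}^hR^{a_i}\mathrm{He}_{a_i}(y_i/R)\ \prod_{i=1}^j(u_i^\top\Lambda^+X_i)\,y_{h+i}.$$
Given $\theta$, the factors are independent. By (1) and the definition of $\Lambda$, their means are $(w_i^\top\theta)^{a_i}$ and $u_i^\top\theta$. Hence $\mathbb EZ=M_\rho(A,a,U)$.

Given the $X_i$, every reward has sub-Gaussian tails with universal constants. Since $R\le1$, Hölder's inequality gives
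$$\mathbb EZ^2\le C\prod_{i\le j}\mathbb E(u_i^\top\Lambda^+X_i)^2\le Cd^k.$$
With labels, multiply $Z$ by the indicator of label $\nu$. Apply Proposition III.2 and a union bound over at most $CmK^k$ quantities. ∎

**Lemma A.2.** For Gaussian environments $g,g'$ satisfying Assumption 2 and any policy $\pi$,
$$|V(\pi,g)-V(\pi,g')|\le9T^4R^{-2}\|g-g'\|_{\mathcal D},\qquad \mathbb E\Big(\sum_ty_t\Big)^2\le9T^3.$$

*Proof.* By conditioning on its randomness, assume that $\pi$ is deterministic. Let $(\mu_\lambda,\Sigma_\lambda)=(1-\lambda)g+\lambda g'$. A reward sequence $y$ determines the matrix $X=X(y)$ whose rows are the actions.

The density of the reward sequence at $y$ is the Gaussian density with mean $X\mu_\lambda$ and covariance $\Gamma=X\Sigma_\lambda X^\top+R^2I$, evaluated at $y$. Put $e=y-X\mu_\lambda$ and $S=e^\top\Gamma^{-1}e$. By the Cholesky decomposition, $S$ is the sum of the squared standardized one-step prediction errors. Each error is standard normal given the past, so $S\sim\chi^2_T$.

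Since $R^2I\preceq\Gamma\preceq(T+1)I$,
$$\Big|\sum_ty_t\Big|\le T+\sqrt{T(T+1)S},\qquad \|\Gamma^{-1}e\|_1\le\sqrt{TS}/R.$$
The first bound has $L^2$ norm at most $3T^{3/2}$, which proves the second claim.

The derivative of the log-density in $\lambda$ has absolute value at most
$$\|g-g'\|_{\mathcal D}\Big(\|\Gamma^{-1}e\|_1+\tfrac12\|\Gamma^{-1}e\|_1^2+\tfrac12\sum_{s,t}|(\Gamma^{-1})_{st}|\Big).$$
The last sum is at most $T^{3/2}/R^2$. The bracket therefore has $L^2$ norm at most $3T^2/R^2$.

Differentiate the value under the integral, which the Gaussian tails permit. Apply Cauchy–Schwarz and integrate over $\lambda\in[0,1]$. ∎

The proof uses only the means and covariances of the vector $(x^\top\theta)_{x\in\mathcal D}$. It therefore applies to any two normalized Gaussian vectors of mean rewards indexed by the same actions.

Coupling the components gives $|V(\pi,\rho)-V(\pi,\rho')|\le9T^4R^{-2}\Delta_{\mathcal D}(\rho,\rho')$. With $\varepsilon'$ as in (2), it follows that
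$$\Delta_{\mathcal D}(\rho,\rho')\le\varepsilon'\ \Longrightarrow\ \text{an optimal policy for }\rho'\text{ is }\varepsilon\text{-optimal for }\rho.\tag{3}$$

## Appendix B. Proof of Theorem V.1(a) and (b)

We use the following elementary fact. If $f_1,\dots,f_n$ are distinct real polynomials that vanish at the origin, then $e^{f_1},\dots,e^{f_n}$ are linearly independent over the ring of polynomials. To see this, restrict a relation to a generic line through the origin and compare growth rates.

**Lemma B.1.** Suppose a mixture of at most $m$ univariate Gaussians has the same first $2m$ moments as a single Gaussian. Zero variances are allowed. Then every component of positive weight equals that Gaussian.

*Proof.* Add an independent standard normal to both laws. Their moments still agree. The difference $f$ of their densities is a combination of at most $m+1$ Gaussian densities.

The function $f$ changes sign at most $2m$ times. Otherwise its strict sign alternations would survive a small perturbation making the variances distinct, contrary to Proposition III.3.

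If $f\not\equiv0$, there is thus a nonzero polynomial $P$ of degree at most $2m$ with $Pf\ge0$. Then $\int Pf>0$, which contradicts the equality of moments. So $f\equiv0$, and linear independence proves the claim. ∎

**Lemma B.2.** Let $\rho,\rho'$ be mixtures of $m$ Gaussian laws for a pair of vectors $(w,u)$. Suppose that:

(i) any two components of $\rho$ with the same $w$-marginal are equal;

(ii) $\mathbb E_\rho[w^au^b]=\mathbb E_{\rho'}[w^au^b]$ for all multi-indices $a,b$ with $|b|\le2m$.

Then the two mixtures give the same total weight to every Gaussian law.

*Proof.* By (ii), the entire functions $t\mapsto\mathbb E[e^{t^\top w}u^b]$ agree for the two mixtures. For one Gaussian component, let $f(t)=\log\mathbb Ee^{t^\top w}$ and $\Gamma=\mathrm{Cov}(u,w)$. Then
$$\mathbb E[e^{t^\top w}u^b]=e^{f(t)}\,\mathbb E[(u+\Gamma t)^b].$$
The polynomial $f$ determines, and is determined by, the $w$-marginal. The second factor is a polynomial in $t$.

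Group the components of both mixtures by their $w$-marginals. By linear independence, the weighted sums of the second factors agree within each group. Taking $b=0$ shows that each group has the same weight in both mixtures.

Consider a group of positive weight. By (i), its part of $\rho$ is a single Gaussian. Fix vectors $t,c$, and consider $c^\top(u+\Gamma t)$, where each component uses its own $\Gamma$. Within the group, this variable is Gaussian under $\rho$ and a mixture of at most $m$ Gaussians under $\rho'$. Its first $2m$ moments agree.

By Lemma B.1, all components of positive weight in the group give this variable the same mean and variance. As $t,c$ are arbitrary, they have the same $\mathbb Eu$, $\mathrm{Cov}(u)$ and $\Gamma$. They also share the $w$-marginal, so they are equal. ∎

**Lemma B.3.** There are $k_0,q$ and $C_0\ge1$, depending only on $m$, such that the following holds. Let $\rho,\rho'$ satisfy Assumption 2, let $A\in\mathcal D^{2m-2}$, and let $B\subseteq\mathcal D$ have $1\le|B|\le2m^2$. Suppose that:

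(i) $\|g_i-g_j\|_{A\cup B}\le m\|g_i-g_j\|_A+\eta$ for all components $g_i,g_j$ of $\rho$;

(ii) $|M_\rho(A,a,U)-M_{\rho'}(A,a,U)|\le2\eta$ for all $|a|\le k_0$ and all tuples $U$ of at most $2m$ elements of $B$.

Then $\Delta_{A\cup B}(\rho,\rho')^q\le C_0\eta$.

*Proof.* Let $w\in\mathbb R^{2m-2}$ and $u\in\mathbb R^{2m^2}$ list the values $x^\top\theta$ for the actions in $A$ and $B$, repeating actions if necessary. All quantities in the lemma depend only on the induced mixtures for $(w,u)$.

Their parameters lie in a compact semialgebraic set that depends only on $m$. The weights lie in a simplex, the means have entries in $[-1,1]$, and the covariances are positive semidefinite with diagonal at most $1$.

The moment differences in Lemma B.2(ii) are polynomials in these parameters. By Hilbert's basis theorem, there is $k_0$ such that those with $|a|\le k_0$ generate the ideal of all of them. Let $F$ be the largest absolute value of these finitely many differences, plus
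$$\max_{i,j}\big(\|g_i-g_j\|_{A\cup B}-m\|g_i-g_j\|_A\big)_+.$$
Both $F$ and $\Delta_{A\cup B}$ are continuous and semialgebraic; for the latter, use the Tarski–Seidenberg theorem. By Lemma B.2, $F=0$ implies $\Delta_{A\cup B}=0$. Proposition III.4 gives $\Delta_{A\cup B}^q\le cF$, and the hypotheses give $F\le3\eta$. ∎

**Proof of Theorem V.1(a).** Lemma A.1 applies because $(2m-2)+2m\le T$. At most $K^{2m-2}$ tuples are measured, each with fresh tasks. With probability $1-\delta$, all estimates are accurate and $\rho\in\mathcal C$ in every phase. We work on this event. If Step 3 returns, its policy is $\varepsilon$-optimal by (3).

To prove that it returns, define a potential from the true components:
$$\Psi(W)=\sum_{i<j}\|g_i-g_j\|_W\le m^2.$$
Consider a phase that reaches Step 4. Let $B$ be the set of at most $2m^2$ actions selected there. All transport costs between $\rho'$ and $\rho''$ are attained on $B$, so
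$$\Delta_B(\rho',\rho'')=\Delta_{\mathcal D}(\rho',\rho'')>\varepsilon'.\tag{4}$$
We claim that $\Psi(W\cup B)>\Psi(W)+\eta$. Suppose not. Then each term of $\Psi$ increases by at most $\eta$.

The differences $g_i-g_j$ span a space of dimension at most $m-1$. Restrict to this space the linear functionals that define $\|\cdot\|_W$. Among these restrictions, choose a basis of their span with maximal volume, that is, a barycentric spanner [23]. By Cramer's rule, every other restriction has coefficients in $[-1,1]$ in this basis.

Each functional involves at most two actions. Hence some $A\in W^{2m-2}$ satisfies $\|g_i-g_j\|_W\le m\|g_i-g_j\|_A$ for all $i,j$. It follows that
$$\|g_i-g_j\|_{A\cup B}\le\|g_i-g_j\|_{W\cup B}\le m\|g_i-g_j\|_A+\eta.$$
The tuple $A$ has already been measured, and $\rho',\rho''\in\mathcal C$. Lemma B.3 and (2) give $\Delta_B(\rho,\rho')\le\varepsilon'/2$ and $\Delta_B(\rho,\rho'')\le\varepsilon'/2$. This contradicts (4) and proves the claim.

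So at most $\lfloor m^2/\eta\rfloor$ phases reach Step 4, and the algorithm returns at Step 3.

In every run, $|W|=O(m^4/\eta)$. Measuring $|W|^{2m-2}$ tuples takes at most $C_m\eta^{-2m}d^{2m}L$ tasks. Substituting (2) completes the proof. ∎

**Proof of Theorem V.1(b).** Use Lemma A.1 with no tags and $k=2$ to estimate
$$p_\nu,\qquad p_\nu x^\top\mu_\nu,\qquad p_\nu x^\top(\Sigma_\nu+\mu_\nu\mu_\nu^\top)x'$$
within $\eta=\varepsilon'/(16m)$. Choose any mixture $\rho'$ satisfying Assumption 2 that matches the estimates within $\eta$.

Then $|p_\nu-p'_\nu|\le2\eta$. After multiplication by $p_\nu$, the first moments of the two $\nu$-th components differ by at most $4\eta$, and their second moments by at most $6\eta$. Hence $p_\nu\|g_\nu-g'_\nu\|_{\mathcal D}\le14\eta$.

Couple equal labels as far as possible. The remaining mass is at most $m\eta$, and each transport cost is at most $2$. So $\Delta_{\mathcal D}(\rho,\rho')\le16m\eta=\varepsilon'$, and (3) applies. ∎

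## Appendix C. Proof of Theorem V.1(c)

**Lemma C.1.** Let $\rho,\rho'$ satisfy Assumption 1, with the bound on $|x^\top\mu_\nu|$ relaxed to $3$. Suppose they have a coupling with $\mathbb E|x^\top(\theta-\theta')|\le\beta$ for all $x\in\mathcal D$. Then every policy satisfies
$$|V(\pi,\rho)-V(\pi,\rho')|\le\omega(\beta),\qquad \mathbb E\Big(\sum_ty_t\Big)^2\le C.$$
Here $\omega$ and $C$ depend only on $T,R$, and $\omega(\beta)\to0$ as $\beta\to0$.

*Proof.* Assume that $\pi$ is deterministic, and let $\phi_R$ be the noise density. The reward sequence has density
$$f(y)=\mathbb E_\rho\prod_t\phi_R(y_t-x_t(y)^\top\theta).$$
Let $f'$ be its density under $\rho'$. For fixed $y$ the actions are fixed. Since $\phi_R$ is bounded and Lipschitz, $|f(y)-f'(y)|\le C\beta$.

Next keep only the factor with the largest $|y_t|$, and bound the others by constants. The sub-Gaussian tail of $x_t(y)^\top\theta$ gives $f(y),f'(y)\le Ce^{-c\|y\|^2}$, with $c>0$ depending only on $T,R$. This proves the second claim. For the first, take
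$$\omega(\beta)=C\int\Big|\sum_ty_t\Big|\min\{\beta,e^{-c\|y\|^2}\}\,dy$$
and use dominated convergence. ∎

Write $\|\mu\|_{\mathcal D}=\max_{x\in\mathcal D}|x^\top\mu|$. Let $\eta<1$ be a constant chosen below. Call environment $\nu$ *heavy* if $p_\nu\ge\sqrt\eta$. We give each of the two sampling stages failure probability $\delta/2$.

*Step 1: Find a subspace.* We construct at most $1+1/\eta$ subspaces of dimension at most $m$. One of them will be within $\|\cdot\|_{\mathcal D}$-distance $2\eta^{1/4}$ of every heavy mean.

With labels, estimate all $p_\nu x^\top\mu_\nu$ within $\eta$, using $O(dL/\eta^2)$ tasks. Choose vectors $b_\nu$ such that the numbers $x^\top b_\nu$ match these estimates within $\eta$. Then $\|\mu_\nu-b_\nu/p_\nu\|_{\mathcal D}\le2\sqrt\eta$ for heavy $\nu$. So the span of the $b_\nu$ works.

Without labels, use $O(d^2L/\eta^2)$ tasks to estimate within $\eta$ all
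$$\mathbb E[(x^\top\theta)(x'^\top\theta)]=\sum_\nu p_\nu(x^\top\mu_\nu)(x'^\top\mu_\nu)+\bar\sigma^2x^\top x'.$$
Here $\bar\sigma^2\le1$ is the weighted average of the variances of the $Q_\nu$. For each multiple $\sigma^2\in[0,1]$ of $\eta$, look for $b_1,\dots,b_m$ such that
$$\sum_i(x^\top b_i)(x'^\top b_i)+\sigma^2x^\top x'$$
matches all estimates within $2\eta$. Record the span of one solution, if there is one.

When $|\sigma^2-\bar\sigma^2|\le\eta$, a solution exists, namely $b_i=\sqrt{p_i}\mu_i$. Consider the solution recorded for this value. Let $u=\sum_xc_xx$ be orthogonal to all its vectors, where $\sum_x|c_x|\le1$. Then
$$p_\nu(u^\top\mu_\nu)^2\le\sum_ip_i(u^\top\mu_i)^2-\sum_i(u^\top b_i)^2\le4\eta.$$
By $\ell_1$–$\ell_\infty$ duality on $\mathbb R^{\mathcal D}$, the distance from $\mu_\nu$ to the span is the maximum of $u^\top\mu_\nu$ over such $u$. For heavy $\nu$, this is at most $2\eta^{1/4}$.

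*Step 2: Form a finite list.* For each subspace, take an $\eta$-net of its $\|\cdot\|_{\mathcal D}$-ball of radius $3$, with at most $(1+6/\eta)^m$ points. Take an $\eta$-net of the weight simplex in $\ell_1$.

Also take a finite $\eta$-net of the admissible laws $Q$ in the 2-Wasserstein distance $W_2$. Such a net exists because these laws are tight and have uniformly integrable squares.

List all mixtures built from these nets. The length of the list depends only on $m,\eta$.

Coupling entries independently and optimally gives $\mathbb E(x^\top(z-z'))^2\le W_2(Q,Q')^2$. The environments that are not heavy have total weight at most $m\sqrt\eta$. Hence some listed mixture can be coupled to $\rho$ with $\beta=O(m\eta^{1/4})$. Choose $\eta$ so that $\omega(\beta)\le\varepsilon/4$. An optimal policy for this mixture is then $\varepsilon/2$-optimal for $\rho$.

*Step 3: Select a policy.* Run an optimal policy for each listed mixture on fresh tasks, and estimate its value within $\varepsilon/4$. By Lemma C.1 and Proposition III.2, this takes $C'\log(2/\delta)$ tasks. The policy with the largest estimate is $\varepsilon$-optimal. ∎

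## Appendix D. Proofs of the Lower Bounds

### A. Hiding a Direction

Choose a prime $p\in[d/8,d/4]$ and an integer $r$ with $2\le r<p$. For each polynomial $f$ over $\mathbb F_p$ of degree at most $r$ with zero constant term, view $p^{-1/2}(e^{2\pi if(x)/p})_{x\in\mathbb F_p}$ as a vector in $\mathbb R^{2p}$. By Proposition III.6, we obtain $J=p^r$ unit vectors $v_1,\dots,v_J$ with
$$|v_i^\top v_j|\le\kappa:=r\sqrt{8/d}\qquad(i\ne j).$$
Embed them in $\mathbb R^d$, orthogonally to two orthonormal vectors $e_0,e_1$. Write $s_j=v_j^\top\theta$.

Our action sets contain disjoint *boxes* $\mathcal D_1,\dots,\mathcal D_J$, and $|x^\top v_j|\le\kappa$ for every action $x\notin\mathcal D_j$. Run a meta-learner on $N$ tasks and its output on one more. Let $E_j$ be the event that it ever selects an action in $\mathcal D_j$. It selects $(N+1)T$ actions in total. So for any reference prior $\rho_0$, some $j$ satisfies
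$$\mathbb P_0(E_j)\le(N+1)T/J.\tag{5}$$

For a law $P$ and $s\sim P$, let $\chi(P)$ be the chi-square divergence of the law of $(s+\zeta)/\sqrt2$ from $\mathcal N(0,1)$.

**Lemma D.1.** Suppose $\theta_\perp=\theta-s_jv_j$ has the same law under $\rho_0$ and $\rho_j$. Given $\theta_\perp$, let $s_j$ have law $\mathcal N(0,1)$ under $\rho_0$ and law $P$ under $\rho_j$. The law $P$ may depend on $\theta_\perp$, but it must match the first $k-1$ moments of $\mathcal N(0,1)$ and satisfy $\chi(P)\le\chi$. Assume that $\lambda=T\kappa^2/R^2\le1/2$.

Halt an unlabeled meta-learner when it first selects an action in $\mathcal D_j$, before the reward is drawn. Record its transcript and the vectors $\theta_\perp$ of the tasks begun. The laws of this record under $\rho_j$ and $\rho_0$ satisfy
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le(N+1)\,\chi\,(2\lambda)^k.$$

*Proof.* Fix the history before a task. We simulate the task from $\theta_\perp$ and the variables $Y_t=\kappa s_j+R\zeta_t$, $t\in[T]$. If the learner selects $x_t\notin\mathcal D_j$, set $c_t=x_t^\top v_j/\kappa\in[-1,1]$ and return
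$$x_t^\top\theta_\perp+c_tY_t+R\sqrt{1-c_t^2}\,\zeta'_t.$$
Here all $\zeta_t,\zeta'_t$ are independent standard normals. This reward has the correct conditional law under both priors.

The sum of the $Y_t$ is sufficient for $s_j$. After scaling, it has the law of $\sqrt\beta s_j+\sqrt{1-\beta}\,\zeta$, where $\beta=\lambda/(1+\lambda)\le1/2$. By (1) and Parseval's identity, its conditional chi-square divergence given $\theta_\perp$ is
$$\sum_{n\ge k}\beta^n\frac{(\mathbb E_P\mathrm{He}_n)^2}{n!}\le(2\beta)^k\sum_{n\ge k}2^{-n}\frac{(\mathbb E_P\mathrm{He}_n)^2}{n!}=(2\beta)^k\chi(P).$$
Now use $\mathrm{KL}\le\chi^2$, data processing, and the chain rule over tasks. ∎

### B. Proof of Theorem V.2

Choose $P$ according to the case.

| Case | $P$ | $k$ |
|---|---|---|
| Assumption 1, labeled | $\mathcal N(1,1)$ | $1$ |
| Assumption 1, unlabeled | $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ | $2$ |
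| Assumption 2, labeled | $\mathcal N(0,2)$ | $2$ |
| Assumption 2, unlabeled | $H_m$ | $2m$ |

Each $P$ matches the first $k-1$ standard Gaussian moments. Also $\chi(P)<\infty$, because $(s+\zeta)/\sqrt2$ is a finite mixture of Gaussians with variances below $2$.

There is $\tau>0$ such that
$$\varphi_P:=\mathbb E_P(s-\tau)_+>\varphi_0:=\mathbb E(\zeta-\tau)_+.$$
In the first three cases any $\tau>0$ works. For $H_m$, the difference is continuous in $\tau$ and negative for large $\tau$. Its integral over $\tau>0$ is zero, since both laws are symmetric with variance $1$. So it is positive somewhere.

Put
$$G=\frac1{\varphi_P+\varphi_0},\qquad \gamma=G\varphi_P-\tfrac12=\tfrac12-G\varphi_0>0.$$

*The instance.* Take $r=k+1$ and $\rho_0=\mathcal N(\sqrt d\,e_0,I)$. Obtain $\rho_j$ by replacing the coordinate $s_j$ with an independent draw from $P$. Let $\bar e=e_0/\sqrt d$, so that $\bar e^\top\theta\sim\mathcal N(1,1/d)$. Let $\alpha=T^{-1/8}$.

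The action set consists of $0$ and the two actions of each box $i$:
$$\text{the probe }\ \alpha v_i-\bar e/2,\qquad \text{the bet }\ (G/T)(v_i-\tau\bar e).$$
This is modeled on Weitzman's search problem [24]. There are $2J+1\le d^{2m+1}$ actions.

For large $T$ and $d$, every $\rho_j$ satisfies Assumption 2. In the first two cases it also satisfies Assumption 1. In the labeled cases it has a single environment, so the labels carry no information. In the last case it has $m$ environments with common covariance $I-v_jv_j^\top$.

Below we first take $T$ large in terms of $m$, and then $d$ large in terms of $m,T$.

*Step 1: Box $j$ is profitable.* Probe box $j$ once and set $\hat s=(y_1+1/2)/\alpha$. In the remaining rounds, bet on $j$ if $\hat s>\tau$, and play $0$ otherwise.

The probe has expected reward at least $-1/2$. Moreover,
$$(s_j-\tau)\mathbf 1\{\hat s>\tau\}\ge(s_j-\tau)_+-|\hat s-s_j|.$$
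The value of this policy under $\rho_j$ is therefore at least
$$-\frac12+\Big(1-\frac1T\Big)G\Big(\varphi_P-\frac{R+d^{-1/2}}\alpha-\tau d^{-1/2}\Big).$$
Since $R/\alpha=T^{-1/8}$, this is at least $3\gamma/4$ for large $T$ and $d$.

*Step 2: The other boxes are not.* Consider an ideal model in which the $s_i$ are independent standard normals and $\bar e^\top\theta=1$. We show that its optimal value tends to zero as $T\to\infty$.

Let $b_i(t)$ be the posterior mean of $s_i$ after round $t$, frozen just before the first probe of box $i$. It is a martingale started at zero. It moves only in rounds with a bet on $i$, and then its increment has conditional variance at most $G^2/(TR)^2$. Thus, for $t\le T$,
$$\sum_i\mathbb E\,b_i(t)^2\le\frac{G^2}{TR^2}=\frac{G^2}{\sqrt T}.\tag{6}$$

Define $f(s)=\alpha s-\frac12+G(s-\tau)_+$. Call a bet *early* if its box has not yet been probed, and let $i_t$ be the box used in round $t$. The sum of the mean rewards is at most
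$$\sum_{i\text{ probed}}f(s_i)+\sum_{i\text{ used}}T(\alpha s_i-\tfrac12)_++\sum_{t\text{ early bet}}\frac GT(s_{i_t}-\tau).$$

For the first sum, $f$ is convex and $(1+G)$-Lipschitz, and $\mathbb Ef(\zeta)=-\gamma$. Just before its first probe, $s_i$ has a Gaussian posterior with mean $b_i=b_i(T)$ and variance at most $1$. The conditional mean of $f(s_i)$ is at most
$$\mathbb E_\zeta f(b_i+\zeta)\le-\gamma+(1+G)|b_i|\le\frac{(1+G)^2b_i^2}{4\gamma}.$$
By (6), the first sum has expectation at most $O(T^{-1/2})$.

For the second sum, at most $T$ boxes are used. Given the past, $s_i$ is standard normal when box $i$ is first selected. The expectation is therefore at most $T^2\,\mathbb E(\alpha\zeta-\frac12)_+$, which tends to zero.

For the third sum, condition on the past and use $b-\tau\le b^2/(4\tau)$. By (6), its expectation is at most $O(T^{-1/2})$.

So the ideal value is at most $\gamma/8$ for large $T$. On the actions outside $\mathcal D_j$, each component of $\rho_j$ has reward means and covariances within $C_md^{-1/2}$ of the ideal ones. By Lemma A.2, for large $d$, every policy that avoids $\mathcal D_j$ has value at most $\gamma/4$ under $\rho_j$.

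*Step 3: Success requires finding box $j$.* Let $\varepsilon_m$ be the minimum of $\gamma/4$ over the four cases. By Step 1, any $\varepsilon_m$-optimal policy $\pi$ has value at least $\gamma/2$.

Modify $\pi$ to play $0$ from the moment it would first select an action in $\mathcal D_j$. By Step 2, this loses at least $\gamma/4$ in value. The two returns coincide unless $\pi$ uses $\mathcal D_j$. Cauchy–Schwarz and the second bound of Lemma A.2 give
$$\gamma/4\le6T^{3/2}\sqrt{\mathbb P(\pi\text{ uses }\mathcal D_j)}.$$
Thus an $(\varepsilon_m,1/2)$-successful meta-learner has $\mathbb P_j(E_j)\ge c_0$ for every $j$, where $c_0=\gamma^2/(1152T^3)$.

We may assume $N+1\le d^k\log d$, since otherwise we are done. As $J\ge(d/8)^{k+1}$, (5) gives some $j$ with $\mathbb P_0(E_j)\le d^{-1/2}$ for large $d$. The event $E_j$ is determined by the halted record.

The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$. Data processing and Lemma D.1 now give
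$$\frac{c_0}2\log d-\log2\le(N+1)\,\chi(P)\Big(\frac{16(k+1)^2T}{R^2d}\Big)^k.$$
Hence $N\ge c\,d^k\log d$ for large $d$. ∎

### C. Proof of Theorem V.4

We need three properties of the quadrature laws.

First, $H_n$ is 1-sub-Gaussian, by symmetry and the bound on its even moments.

Second, $\chi(H_n)\le1$. A Gaussian integral shows that the point mass at $s$ has $\chi=\frac2{\sqrt3}e^{s^2/3}-1$. The claim follows from convexity and $\mathbb E_{H_n}e^{s^2/3}\le\mathbb Ee^{\zeta^2/3}=\sqrt3$.

Third, the supports of $H_\ell$ and $H_{\ell+1}$ are at distance at least $\ell^{-1/2}$. Let $a_i$ be the roots of $\mathrm{He}_\ell$, and put $F(x)=\mathrm{He}'_\ell(x)/\mathrm{He}_\ell(x)=\sum_i(x-a_i)^{-1}$. Hermite's differential equation gives $F'=xF-\ell-F^2$. At a root $x$ of $\mathrm{He}_{\ell+1}=x\mathrm{He}_\ell-\mathrm{He}'_\ell$, we have $F(x)=x$. Hence $\sum_i(x-a_i)^{-2}=\ell$, which proves the claim.

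*The instance.* Take $r=2\ell+1\le m$. Under $\rho_0$, let $\theta=e_0+be_1+z$. Here $b$ is a uniform sign, and $z$ is an independent standard Gaussian on the orthogonal complement of $e_0,e_1$.

Obtain $\rho_j$ by redrawing $s_j$ from $H_\ell$ if $b=1$, and from $H_{\ell+1}$ if $b=-1$. This is a mixture of $2\ell+1\le m$ Gaussians. Set
$$\gamma=\frac1{4\sqrt T},\qquad \alpha^{-2}=8\log(12JT).$$
The actions are $\pm\gamma e_1$ and the probes $\alpha v_i-e_0/2$, each probe forming its own box. There are $J+2\le d^m$ actions. Since $\alpha^{-2}\ge16\ell$ and all nodes have absolute value at most $2\sqrt\ell$, Assumption 2 holds.

Under $\rho_j$, every $s_i$ is 1-sub-Gaussian. For $Z=\max_i(\alpha s_i-\frac12)_+$, a union bound and integration of the tail give
$$\mathbb P_j(Z>0)\le\frac1{12T},\qquad \mathbb E_jZ\le\frac1T.\tag{7}$$
The best action has mean reward between $\gamma$ and $\gamma+Z$.

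*Part (a).* Probe box $j$ for $n=\min\{T,\lceil8\ell\alpha^{-2}\log T\rceil\}$ rounds. If rounds remain, estimate $s_j$ by averaging and find the nearest node of $H_\ell$ or $H_{\ell+1}$. Infer a sign $\hat b$ from that node, and play $\hat b\gamma e_1$ thereafter.

By the separation of the supports, the sign is wrong with probability at most $2e^{-\alpha^2n/(8\ell)}\le2/T$. Using (7) and $\mathbb E_js_j=0$, the transfer regret is at most $n+2=O(m^2\log^2d)$.

*Part (b).* Choose $j$ by (5). The bound on $N$ and $J\ge(d/8)^{2\ell+1}$ give $\mathbb P_0(E_j)\le1/100$.

Lemma D.1 applies with $k=2\ell$, $\chi=1$ and $2\lambda\le16m^2T/d$. It bounds the relative entropy of the halted records by $50^{-2\ell}$. By Pinsker's inequality, their total variation distance is at most $1/70$.

Let $F_t$ be the event that the learner plays $b\gamma e_1$ in round $t$ of the new task. Under $\rho_0$, condition on the training data and on $z$. The transcripts of the new task for $b=1$ and $b=-1$ then have relative entropy at most $2T\gamma^2=1/8$. Their total variation distance is at most $1/4$, so $\mathbb P_0(F_t)\le5/8$.

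The halted record contains $b$ as a coordinate of $\theta_\perp$, so it determines the event $F_t\cup E_j$. Therefore
$$\mathbb P_j(F_t)\le\mathbb P_0(F_t\cup E_j)+\frac1{70}\le\frac58+\frac1{100}+\frac1{70}<\frac23.$$
Instantaneous regret is nonnegative, and it is at least $\gamma$ when $Z=0$ and $F_t$ fails. By (7),
$$\mathbb E\,\mathcal R(\hat\pi,\rho_j)\ge T\gamma\Big(\frac13-\frac1{12}\Big)=\frac{\sqrt T}{16}.$$
∎
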